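# A SHORT CONVERGENCE PROOF FOR THE POLAK–TITS STABILIZED QUASI-NEWTON METHOD, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## Introduction

A fast local method can be made globally convergent by trying it repeatedly from the iterates of a first order method, and abandoning it whenever its steps fail to shrink. Polak and Mayne [10] treated a secant method in this way. Polak and Tits [11] did so for a quasi-Newton method applied to the equations among the Kuhn-Tucker conditions, with the phase I – phase II method of [12] as the fallback. Their main result, [11, Theorem 2], says that the first order iterates accumulate only at feasible F. John points, that the restarts cannot accumulate at a strong Kuhn-Tucker point, and that the local method, once it takes over, converges to a Kuhn-Tucker pair.

Their proof, the only one known to us, rests on the convergence theory in [12], on a semicontinuity property of the multiplier estimate, and on an appendix in which the local rates are obtained by a double induction on step lengths. It also has a gap. The acceptance tests tighten from one trial to the next, so a starting point in the domain of convergence of the local method need not pass them. In fact the theorem is false as printed, even for Newton's method on a quadratic in one variable.

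In this paper we give a short, self-contained proof of the theorem with the corrections it needs. We take $C^2$ data, bounded first order iterates, Hessian errors at most $a$, and the assumption of [11] on infeasible points. The algorithm is that of [11], with the repairs listed in Section 3. Let $b$ be the norm of the inverse Kuhn-Tucker Jacobian at the solution. The corrections are as follows.

- The local theorem needs $ab<1/2$, strictly. Its quadratic rate needs Lipschitz second derivatives.
- With the acceptance tolerances $\gamma^k$ and restart thresholds $\varepsilon_0\nu^k$ of [11], the statement on restarts needs $\nu<\gamma^2$ and $ab<\gamma/(1+\gamma)$. With the tolerances $(k+1)^{-2}$, covered by the same proof, $ab<1/2$ suffices.
- The algorithm can stall if it lands exactly on an F. John point that has no Kuhn-Tucker multiplier.

Examples in the Appendix show that none of these qualifications can be omitted.

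Two inequalities account for the simplification. The first, (5), compares consecutive errors and gives all three local rates. The second, (A.1), is read off from the definition of the restart test. Its limit is the F. John condition, and division by one of its weights gives the distance from a restart to the solution. No continuity property of the optimality function or of the multiplier estimate is used.

The individual techniques are known. Estimates like (5) are classical [1], [5, Chapter 5], and a recursion with the same threshold appears in [7]. Summing squared decreases is standard; see [6] for a recent use in a feasible directions method. The left side of (A.1) has the form of the optimality function of [9]. Bounds on the error in terms of the Kuhn-Tucker residual are developed in [3], [4] and [2], the last with essentially our function $\varphi$. Our contribution is the arrangement of the proof and the corrected statement. None of these results is assumed below.

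## 2. The Local Method

Let $f,g,h$ be twice continuously differentiable on $\mathbb R^n$, with values in $\mathbb R,\mathbb R^m,\mathbb R^\ell$. We study

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\}. \tag{1}$$

Write $z=(x,\mu,\lambda)$, $L(z)=f(x)+\langle\mu,g(x)\rangle+\langle\lambda,h(x)\rangle$, $H=\partial^2L/\partial x^2$, and

$$F(z)=\big(\nabla_xL(z),\ h(x),\ \mu^1g^1(x),\dots,\mu^mg^m(x)\big). \tag{2}$$

Thus $z$ is a Kuhn-Tucker triplet when $F(z)=0$, $g(x)\le0$ and $\mu\ge0$. Primes denote Jacobians, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Assumption 1:** The point $z^*$ is a Kuhn-Tucker triplet and, with $J^*=\{j\mid g^j(x^*)=0\}$,

(i) $\langle y,H(z^*)y\rangle>0$ for every $y\ne0$ orthogonal to all $\nabla h^k(x^*)$ and all $\nabla g^j(x^*)$, $j\in J^*$;

(ii) $\mu^{*j}>0$ for $j\in J^*$;

(iii) the gradients listed in (i) are linearly independent. ∎

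Under this assumption $F'(z^*)$ is nonsingular, as McCormick [8] showed. We recall the argument. Let $F'(z^*)(y,u,v)=0$. The rows belonging to the constraints give $h'(x^*)y=0$, $u^j=0$ for $j\notin J^*$, and, by (ii), $\langle\nabla g^j(x^*),y\rangle=0$ for $j\in J^*$. The remaining rows read $H(z^*)y+g'(x^*)^Tu+h'(x^*)^Tv=0$. Multiplying by $y$ gives $y=0$ by (i), and then $u=0$, $v=0$ by (iii). We put $b(z^*)=\|F'(z^*)^{-1}\|$.

The local method is $z_{i+1}=z_i+\Delta z_i$, where

$$J_i\,\Delta z_i=-F(z_i) \tag{3}$$

and $J_i$ is $F'(z_i)$ with the block $H(z_i)$ replaced by a matrix $G_i$. Throughout, we suppose that for some $a<\infty$ every matrix used satisfies

$$\|G_i-H(z_i)\|\le a. \tag{4}$$

We write $e_i=z_i-z^*$ and $r_i=(G_i-H(z_i))\Delta x_i$.

**Theorem 1** (Local convergence): Let $z^*$ satisfy Assumption 1, let $b=b(z^*)$, and suppose that $ab<1/2$. Fix $q\in(0,1)$ with $ab<q/(1+q)$. There is a $\rho>0$, independent of the choice of the $G_i$ in (4), such that $\|e_0\|\le\rho$ implies:

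(i) every $J_i$ is nonsingular;

(ii) $\|e_{i+1}\|\le q\|e_i\|$ for all $i$;

(iii) if $\|r_i\|=o(\|\Delta z_i\|)$, then $\|e_{i+1}\|=o(\|e_i\|)$;

(iv) if $\|r_i\|=O(\|\Delta z_i\|^2)$ and the second derivatives of $f,g,h$ are Lipschitz near $x^*$, then $\|e_{i+1}\|=O(\|e_i\|^2)$.

**Proof:** Put $A=F'(z^*)$ and $\omega(t)=b\max\{\|F'(z)-A\| : \|z-z^*\|\le t\}$. Choose $\rho$ with $ab+2\omega(\rho)\le q/(1+q)$, and suppose that $\|e_i\|\le\rho$. Then $b\|J_i-A\|\le ab+\omega(\rho)<1$, so $J_i$ is nonsingular. By (3),

$$Ae_{i+1}=[Ae_i-F(z_i)]+[A-F'(z_i)]\Delta z_i-(r_i,0,0).$$

Hence $\|e_{i+1}\|\le\omega(\|e_i\|)(\|e_i\|+\|\Delta z_i\|)+b\|r_i\|$. Since $\|\Delta z_i\|\le\|e_i\|+\|e_{i+1}\|$, we obtain

$$\|e_{i+1}\|\le\sigma_i\big(\|e_i\|+\|e_{i+1}\|\big),\qquad \sigma_i=2\omega(\|e_i\|)+b\,\frac{\|r_i\|}{\|\Delta z_i\|}, \tag{5}$$

with $0/0=0$. By (4), $\sigma_i\le q/(1+q)$, so $\|e_{i+1}\|\le q\|e_i\|$. Induction gives (i) and (ii).

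It follows that $\|\Delta z_i\|\le2\|e_i\|$ and $\|e_{i+1}\|\le2\sigma_i\|e_i\|$. Finally, $\sigma_i\to0$ in case (iii), and $\sigma_i=O(\|e_i\|)$ in case (iv). ∎

These Q-rates imply the R-rates stated in [11, Theorem 1].

## 3. The Stabilized Method

From here on there are no equality constraints, so that $z=(x,\mu)$ and the problem is

$$\min\{f(x)\mid g(x)\le0\}. \tag{6}$$

Let $\psi=\max_jg^j$, $\psi_+=\max\{0,\psi\}$ and $I_\varepsilon(x)=\{j\mid g^j(x)\ge\psi_+(x)-\varepsilon\}$. For a vector $u\ge0$, let $|u|=\sum_ju^j$. Given $\delta>0$, define

$$\theta_\varepsilon(x)=\min\Big\{\delta w\,\psi_+(x)+\tfrac12\|w\nabla f(x)+g'(x)^Tu\|^2\Big\}, \tag{7}$$

where the minimum is over $w\ge0$, $u\ge0$ with $w+|u|=1$ and $u^j=0$ for $j\notin I_\varepsilon(x)$. With $E=\{0,\varepsilon_0,\varepsilon_0\nu,\varepsilon_0\nu^2,\dots\}$, put

$$\varepsilon(x)=\max\{\varepsilon\in E\mid\theta_\varepsilon(x)\ge\varepsilon\}. \tag{8}$$

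The search direction is $d(x)=-(w\nabla f(x)+g'(x)^Tu)$, where $(w,u)$ solves (7) for $\varepsilon=\varepsilon(x)$. Multipliers are estimated by means of

$$\varphi(x,\mu)=\tfrac12\|\nabla_xL(x,\mu)\|^2-\langle\mu,g(x)\rangle. \tag{9}$$

**Assumption 2:** At no point with $\psi(x)>0$ is $0$ a convex combination of the vectors $\nabla g^j(x)$, $j\in I_0(x)$. ∎

In the algorithm, to *fail* means to increase $k$ by one and go to Step 3. A *run* lasts from an entry into Step 0 until the next failure, if there is one.

**Algorithm 1:**

*Parameters:* $\varepsilon_0,\delta,K_g,K_\mu,K_z>0$; $\alpha,\beta,\nu\in(0,1)$; tolerances $\tau_k>0$ with $\sum_k\tau_k<\infty$.

*Data:* $\bar x_0\in\mathbb R^n$; $k=s=0$.

*Step 0:* Set $i=0$ and $x_0=\bar x_s$. Let $\mu_0$ minimize $\varphi(x_0,\mu)$ over $\mu\ge0$. Fail if there is no minimizer.

*Step 1:* Fail if $\min_j\mu_i^j<-K_\mu\tau_k$, if $\psi(x_i)>K_g\tau_k$, or if (3) has no solution. Otherwise let $\Delta z_i$ be the solution of (3) of least norm.

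*Step 2:* Fail if $\|\Delta z_i\|>K_z\tau_k$. Otherwise set $z_{i+1}=z_i+\Delta z_i$, increase $i$ and $k$ by one, and go to Step 1.

*Step 3:* Compute $\varepsilon=\varepsilon(\bar x_s)$ and $d=d(\bar x_s)$.

*Step 4:* If $\varepsilon\le\varepsilon_0\nu^k$, go to Step 0. Otherwise find the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi(\bar x_s+td)\le\psi(\bar x_s)-\alpha t\varepsilon\qquad\text{if }\psi(\bar x_s)>0, \tag{10a}$$

$$\psi(\bar x_s+td)\le0\ \text{ and }\ f(\bar x_s+td)\le f(\bar x_s)-\alpha t\varepsilon\qquad\text{if }\psi(\bar x_s)\le0. \tag{10b}$$

Set $\bar x_{s+1}=\bar x_s+td$, increase $s$ by one, and go to Step 3. ∎

We define $\gamma=\liminf_k\tau_{k+1}/\tau_k$, which is at most $1$. The algorithm of [11] is the case $\tau_k=\gamma^k$, with three repairs.

- In [11, (21)] we have restored a missing gradient and reversed the sign of $\langle\mu,g\rangle$. With the printed sign, that program can be unbounded below at a solution of (6).
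- We increase $k$ after a failure in Step 1 as well as in Step 2. Otherwise a start with $\psi(\bar x_0)>K_g$ cycles forever with $k=0$.
- We specify what happens when a subproblem has no solution, or when (3) has several.

We also read the bound in [11, (10)] as $1/(2b)$, in agreement with [11, (A.4)]. The counterexamples in the Appendix apply under either reading.

**Theorem 2:** Suppose that Assumption 2 and (4) hold and that $\{\bar x_s\}$ is bounded.

(i) Let $\{\bar x_s\}$ be infinite.

(a) Each of its accumulation points is a feasible F. John point.

(b) If $\nu<\gamma^2$, the points $\bar x_s$ at which runs start have no accumulation point $x^*$ belonging to a pair $z^*$ that satisfies Assumption 1 and $a\,b(z^*)<\gamma/(1+\gamma)$.

(ii) Let $\{\bar x_s\}$ be finite. Then either the last $\bar x_s$ is a feasible F. John point without a Kuhn-Tucker multiplier, or some run is infinite and converges to a Kuhn-Tucker pair $\hat z$. In the latter case, if $\hat z$ satisfies Assumption 1 and $a\,b(\hat z)<1/2$, then Theorem 1 applies to a tail of that run.

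**Proof:** We use three lemmas, which are proved in the Appendix.

(i)(a) By Lemma A1, there is a $c>0$ such that every step in Step 4 has $t\ge c\,\varepsilon(\bar x_s)$. If all $\bar x_s$ are infeasible, each step lowers $\psi$ by at least $\alpha c\,\varepsilon(\bar x_s)^2$. Otherwise the iterates are feasible from some index on, and each later step lowers $f$ by at least that amount. Both functions are bounded on $\{\bar x_s\}$, so $\sum_s\varepsilon(\bar x_s)^2<\infty$. Lemma A2 now gives the assertion.

(i)(b) Since $\{\bar x_s\}$ is infinite, every run fails. Suppose that the starting points of a sequence of runs converge to such an $x^*$. Let $k$ denote the counter at the start of a run, so that $k\to\infty$ along this sequence. The test in Step 4 gives $\varepsilon(x_0)<\varepsilon_0\nu^{k-1}$. Lemma A3, with $\eta=\varepsilon_0\nu^{k-1}$, shows that $\mu_0$ eventually exists and that $\|e_0\|=O(\nu^{k/2})$.

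Choose $q$ with $\sqrt\nu<q<\gamma$ and $a\,b(z^*)<q/(1+q)$. Then $\tau_{l+1}\ge q\tau_l$ for all large $l$, and so $\|e_0\|/\tau_k\to0$. For large $k$, Theorem 1 shows that, as long as the run lasts, (3) is solvable and

$$\frac{\|e_i\|}{\tau_{k+i}}\le\frac{q^i\|e_0\|}{q^i\tau_k}=\frac{\|e_0\|}{\tau_k}. \tag{11}$$

At iteration $i$ the tests compare $-\mu_i^j$, $\psi(x_i)$ and $\|\Delta z_i\|$ with fixed positive multiples of $\tau_{k+i}$. Each of these quantities is at most $C\|e_i\|$, with $C$ independent of $i$ and of the run, because $\mu^*\ge0$, $\psi(x^*)\le0$, $\psi$ is locally Lipschitz and $\|\Delta z_i\|\le2\|e_i\|$. By (11), a run with $k$ large passes every test. This is a contradiction.

(ii) Suppose first that some run is infinite. Step 2 gives $\sum_i\|\Delta z_i\|<\infty$, so $z_i$ converges to some $\hat z$. Step 1 gives $\hat\mu\ge0$ and $g(\hat x)\le0$. The $J_i$ are bounded by (4), so $F(\hat z)=-\lim J_i\Delta z_i=0$. Thus $\hat z$ is a Kuhn-Tucker pair. Under the additional hypotheses, a tail of the run starts in the ball of Theorem 1.

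Suppose next that every run fails. The search in Step 4 is finite by Lemma A1, so infinitely many runs start from the last point $\bar x$, and $k\to\infty$. Hence $\varepsilon(\bar x)=0$, and $\bar x$ is a feasible F. John point by Lemma A2. If $\bar x$ had a Kuhn-Tucker multiplier, the minimum in Step 0 would be zero and $z_0$ would be a Kuhn-Tucker pair. Then every $\Delta z_i$ would vanish and the run would not fail. So $\bar x$ has no such multiplier. ∎

For $\tau_k=(k+1)^{-2}$ we have $\gamma=1$, and the two inequalities in (i)(b) reduce to $a\,b(z^*)<1/2$. The first alternative in (ii) cannot occur if Assumption 2 is also imposed where $\psi(x)=0$, since the weight of $\nabla f$ in the F. John condition is then positive.

## APPENDIX

We prove the three lemmas and then give the counterexamples. Functions written without an argument are evaluated at $x$.

**Lemma A1:** For each bounded set $X$ there is a $c>0$ such that, at every $x\in X$ with $\varepsilon(x)>0$, the rule (10) yields a step size $t\ge c\,\varepsilon(x)$.

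**Proof:** Write $\varepsilon=\varepsilon(x)$ and $d=d(x)$. The partial derivatives of the objective in (7) at its minimizer are $\delta\psi_+-\langle\nabla f,d\rangle$ and $-\langle\nabla g^j,d\rangle$, $j\in I_\varepsilon$. At a minimizer over a simplex, each partial derivative is at least their weighted mean. Here that mean is $\delta w\psi_++\|d\|^2\ge\theta_\varepsilon\ge\varepsilon$. Thus $\langle\nabla g^j,d\rangle\le-\varepsilon$ for $j\in I_\varepsilon$, and $\langle\nabla f,d\rangle\le-\varepsilon$ if $x$ is feasible.

The directions $d$ are bounded on $X$. By Taylor's theorem there is an $M\ge\varepsilon_0$, depending only on $X$, such that for $0\le t\le1$

$$\begin{aligned} g^j(x+td)&\le\psi_+-t\varepsilon+Mt^2&&(j\in I_\varepsilon),\\ g^j(x+td)&\le\psi_+-\varepsilon+Mt&&(j\notin I_\varepsilon),\\ f(x+td)&\le f-t\varepsilon+Mt^2&&(x\text{ feasible}).\end{aligned}$$

Hence (10) holds whenever $t\le(1-\alpha)\varepsilon/M$, a number less than $1$. Take $c=\beta(1-\alpha)/M$. ∎

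The other two lemmas come from one observation. If $\eta\in E$ and $\eta>\varepsilon(x)$, then $\theta_\eta(x)<\eta$ by (8). Also $0\le\psi_+-g^j\le\eta$ for $j\in I_\eta$. So a solution of (7) for $\varepsilon=\eta$ provides $w\ge0$, $u\ge0$ with $w+|u|=1$ and

$$\delta w\psi_++\tfrac12\|w\nabla f+g'^Tu\|^2+\sum_ju^j(\psi_+-g^j)\le2\eta. \tag{A.1}$$

Every term on the left is nonnegative.

**Lemma A2:** Under Assumption 2, if $x\to x^*$ and $\varepsilon(x)\to0$ along a sequence, then $x^*$ is a feasible F. John point.

**Proof:** Apply (A.1) with $\eta\to0$, and pass to a subsequence on which $(w,u)$ converges. In the limit every term vanishes. If $\psi(x^*)>0$, then $w=0$, $g'(x^*)^Tu=0$ and $u$ is supported on $I_0(x^*)$, contrary to Assumption 2. So $\psi_+(x^*)=0$, and the vanishing of the other terms is the F. John condition. ∎

**Lemma A3:** Let $z^*$ satisfy Assumption 1. Let $x\to x^*$ and $\eta\to0$ along a sequence, with $\eta\in E$ and $\eta>\varepsilon(x)$. Then $\varphi(x,\cdot)$ eventually has a minimizer $\mu_0$ over $\mu\ge0$, and any choice of minimizers satisfies $\|(x,\mu_0)-z^*\|=O(\sqrt\eta)$.

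**Proof:** By Assumption 1(iii), $\|g'^Tu\|-\langle u,g\rangle$ is positive at $x=x^*$ when $u\ge0$ and $|u|=1$. Compactness and homogeneity give a $c>0$ such that, for $x$ near $x^*$,

$$c|u|\le\|g'^Tu\|-\langle u,g\rangle\qquad\text{for all }u\ge0. \tag{A.2}$$

For the weights in (A.1), this yields $c(1-w)\le w\|\nabla f\|+2\sqrt\eta+2\eta$. So $w$ is eventually bounded away from zero. Dividing (A.1) by $w$ and by $w^2$, we find

$$\psi_+=O(\eta),\qquad \varphi(x,u/w)\le2\eta/w^2. \tag{A.3}$$

Since $t^2/2\ge t-1/2$, (A.2) also gives $\varphi(x,\mu)\ge c|\mu|-\|\nabla f\|-1/2$ for $\mu\ge0$. Thus $\mu_0$ exists, and by (A.3) it stays bounded. Using $|g^j|\le-g^j+2\psi_+$, we get

$$\tfrac12\|\nabla_xL(x,\mu_0)\|^2+\sum_j\mu_0^j|g^j|\le\varphi(x,u/w)+2\psi_+|\mu_0|=O(\eta).$$

Therefore $F(z_0)=O(\sqrt\eta)$, where $z_0=(x,\mu_0)$.

Any accumulation point of $\mu_0$ is then a Kuhn-Tucker multiplier for $x^*$, and so equals $\mu^*$ by Assumption 1(iii). Hence $z_0\to z^*$. As $F'(z^*)$ is nonsingular, eventually $\|z_0-z^*\|\le2b(z^*)\|F(z_0)\|$. ∎

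This completes the proof of Theorem 2. The examples below, all with $n=m=1$, justify our departures from the statements in [11].

**Example A1** (The inequalities in Theorem 2(i)(b)): Take $f(x)=x^2/4$, $g\equiv-1$, $\varepsilon_0=1/8$, $\bar x_0=1$ and $\tau_k=\gamma^k$. The pair $z^*=(0,0)$ satisfies Assumption 1, with $F'(z^*)=\operatorname{diag}(1/2,-1)$ and $b=2$. For $\varepsilon\in E$ we have $\theta_\varepsilon(x)=x^2/8$. Also $d(x)=-x/2$, and $t=1$ satisfies (10b). So $\bar x_s=2^{-s}$, and all $\mu_i$ vanish. If every run fails, infinitely many runs occur and their starting points converge to $0$. This happens in both of the following cases.

(a) Let $G_i=1/2$, which is Newton's method, and let $\gamma=K_z=1/2$ and $\nu=\gamma^2$. Then $\varepsilon(\bar x_s)=\varepsilon_0\nu^s$. By induction, the run from $\bar x_s$ starts with $k=s$ and fails at once, because $\|\Delta z_0\|=2^{-s}>K_z\gamma^s$. So $\nu<\gamma^2$ cannot be weakened even to $\nu\le\gamma^2$.

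(b) Let $\nu,\gamma\in(0,1)$ be arbitrary, and let $G_i=(1-\kappa)/2$ with $\gamma/(1+\gamma)<\kappa\le1/2$. Then $ab=\kappa$ and $x_{i+1}=-\kappa x_i/(1-\kappa)$. Consecutive steps have lengths in the ratio $\kappa/(1-\kappa)>\gamma$, so every run fails in Step 2. Hence the constant $\gamma/(1+\gamma)$ cannot be increased. For $\kappa=1/2$ we get $x_{i+1}=-x_i$, so Theorem 1 is false when $ab=1/2$. ∎

**Example A2** (The first alternative in Theorem 2(ii)): Take $f(x)=x$, $g(x)=x^2$ and $\bar x_0=0$. Assumption 2 holds and $\varepsilon(0)=0$, so $\{\bar x_s\}$ consists of one point. The problem has no Kuhn-Tucker pair. ∎

**Example A3** (The Lipschitz condition in Theorem 1(iv)): Take $f'(x)=x+|x|^{3/2}$ and $g\equiv-1$. From $\mu_0=0$ and small $x_0>0$, Newton's method has $r_i=0$ and $x_{i+1}=x_i^{3/2}/(2+3x_i^{1/2})$. Its order of convergence is $3/2$, so it is not R-quadratic. ∎
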